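# Convergence without boundedness for the non-convex and non-smooth TDoA localization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The T-NAM method of Gur, Amar and Sabach addresses the least squares formulation of Time-Difference-of-Arrival (TDoA) localization, and its convergence theorem assumes bounded iterates. We remove this assumption for non-collinear arrays and inner iteration counts that grow faster than linearly, which includes the original rule. Every run either converges, or escapes to infinity with a limiting direction and an explicit limiting velocity. Finite limits are critical points once a tie at the reference sensor is broken correctly, and with the original tie-break they need not be. Apart from borderline data, the sign of one cubic polynomial on the sphere decides whether escape can occur. For distant sources in almost every direction, it occurs with exact measurements and from starting points at a bounded distance from the source. Last, we give a variant whose limits are stationary also at infinity. In the far field, under a rank condition and for small noise, it converges locally to the global minimizer of the compactified problem at a linear rate that does not depend on the range.

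*Keywords:* Global convergence; Non-convex optimization; Non-smooth optimization; Source localization; Time difference of arrival

## 1. Introduction

In TDoA localization, a source is located from the differences between the times at which its signal reaches several synchronized sensors. The least squares (LS) formulation of this task is non-convex and non-smooth. It is also not coercive, since range differences stay bounded as the candidate location moves away from the array. A descent method may therefore produce unbounded iterates.

Gur, Amar and Sabach [1] introduced the T-NAM algorithm for this formulation. Their main theorem asserts that every *bounded* T-NAM sequence converges to a critical point, and they regard unbounded runs as unlikely in practice [1, Theorem 1 and Remark 3]. Here we determine the behavior of all runs.

The rest of Section 1 gives the problem, earlier work and our results. Section 2 recalls T-NAM and extends the objective to infinity. Section 3 proves the convergence theorem, Section 4 characterizes boundedness, and Section 5 develops the variant. Section 6 concludes, and technical proofs are in the appendices.

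### 1.1. Least squares problem formulation

Let $p_1,\dots,p_N\in\mathbb R^n$ be the sensor locations, and let $d_i$ be the measured range difference between sensor $i$ and the reference sensor $1$. As in [1], the reference is the first sensor reached by the signal, so $d_i\ge0$. T-NAM commutes with translations and scalings, so we take $p_1=0$ and $\|p_i\|\le1$. Sums without limits run over $i=2,\dots,N$, and $m\equiv N-1$. The problem is

$$\min_{s\in\mathbb R^n}\ F(s)\equiv\frac12\sum f_i^2(s),\qquad f_i(s)\equiv\|s-p_i\|-\|s\|-d_i.\tag{LS}$$

A point $s$ is *critical* if $0\in\partial F(s)$, where $\partial$ is the limiting sub-differential. We write $\mathcal B$ and $\mathcal S$ for the closed unit ball and the unit sphere, and $P_v\equiv I-vv^T$ for $v\in\mathcal S$. The following is assumed throughout.

**Assumption 1.** $n\ge2$, the sensors are distinct and not collinear, and $d_i\ge0$ for all $i\geq2$.

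### 1.2. Existing works

#### 1.2.1. Solving Problem (LS) directly

Majorization-minimization methods for (LS) appear in [4,5], and limit points of the method of [5] are shown there to be stationary. T-NAM combines the nested alternating minimization scheme [2] with FISTA [3]. Liu, Pun and So [6] prove local strong convexity of the maximum-likelihood objective near its minimizer under assumptions on the noise, and deduce local convergence of gradient methods. These results do not describe unbounded iterates.

#### 1.2.2. Non-coercive objectives

For the related GPS problem, Beck and Pan [7] study attainment of the minimum and a fixed-point method, using the lower limit of the objective at infinity. Bolte and Pauwels [10] show, for a class of majorization-minimization methods, that the iterates either converge or tend to infinity in norm.

Limiting directions are known for unbounded *gradient flows* of semi-algebraic [11] and definable [12] functions. These theorems do not cover T-NAM, whose sub-problems become arbitrarily ill-conditioned at infinity and are solved inexactly. Our finite-length argument follows the Łojasiewicz method of [13,14]. The new step is to verify its hypotheses for T-NAM on a compactification.

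#### 1.2.3. Far-field coordinates

Chernov and Lesort [8] analyze escape to infinity in circle fitting and cure it by a change of parameters. Wang and Ho [9] describe near and distant TDoA sources by bearing and inverse range. Our coordinates rest on the same idea.

### 1.3. Our contributions

Items 1–3 assume that the number of inner iterations grows faster than linearly, as it does in [1].

1. Every T-NAM sequence converges, or escapes with a limiting direction and an explicit limiting velocity (Theorem 1). We also correct [1, Theorem 1], which can fail at the reference sensor (Example 1).
2. An explicit cubic $H$ governs boundedness. All runs converge if $\max_{\mathcal S}H<0$, and an open set of starting points escapes if $\max_{\mathcal S}H>0$ (Theorem 2).
3. For every array, almost every bearing and all sufficiently distant sources, T-NAM with exact data escapes from some starting points whose distance to the source is bounded independently of the range (Theorem 3).
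4. A variant, CT-NAM, always converges to a stationary point of the compactified problem. Under a rank condition and for small noise, its local convergence in the far field is linear, uniformly in the range (Theorem 4).

**Table 1.** Convergence guarantees.

| Result | Boundedness assumed | Finite limits | Limits at infinity |
|---|---|---|---|
| T-NAM [1] | yes | critical, except possibly at $p_1$ | not treated |
| T-NAM, Theorem 1 | no | critical, with rule (R) below | direction and velocity converge |
| CT-NAM, Theorem 4 | no | critical | stationary direction |

## 2. Nested alternating minimization for TDoA

### 2.1. The T-NAM algorithm

Let $D\equiv\sum d_i$. For $u=(u_1,\dots,u_N)\in\mathcal B^N$ define

$$\varphi(s,u)\equiv\sum\Big[\tfrac12\big(\|s-p_i\|^2+\|s\|^2+d_i^2\big)-u_i^T(s-p_i)\,(u_1^Ts+d_i)\Big],\qquad\Psi(s,u)\equiv\varphi(s,u)+D\|s\|,$$

and set $\Psi=+\infty$ for $u\notin\mathcal B^N$. Let $u_i(s)\equiv(s-p_i)/\|s-p_i\|$ for $s\ne p_i$, and let each $u_i(p_i)$ be a fixed unit vector. This is the construction of [1], with the signs of $u_2,\dots,u_N$ reversed. By the Cauchy–Schwarz inequality,

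$$F(s)=\Psi(s,u(s))\le\Psi(s,u)\quad\text{for all }s,u.\tag{1}$$

Consequently, at any $s$ that is not a sensor,

$$\nabla F(s)=\nabla_s\varphi(s,u(s))+Du_1(s)=\sum f_i(s)\big(u_i(s)-u_1(s)\big).\tag{2}$$

For unit vectors $u_i$, the Hessian $Q(u)$ of the quadratic $\varphi(\cdot,u)$ satisfies

$$h^TQ(u)h=2\sum\big(\|h\|^2-(u_i^Th)(u_1^Th)\big)=\sum\Big(\|P_{u_1}h\|^2+\|P_{u_i}h\|^2+\big((u_i-u_1)^Th\big)^2\Big).\tag{3}$$

Thus $Q(u)\succeq0$ and $2m\le\|Q(u)\|\le4m$, where the lower bound follows by taking $h\perp u_1$.

**Algorithm 1 (T-NAM [1]).** Choose $s^0\in\mathbb R^n$ and integers $j_k\ge1$. For $k\ge0$:

1. Set $u^k=u(s^k)$ and $\Phi_k=\Psi(\cdot,u^k)$, and choose $L^k\in[\|Q(u^k)\|,4m]$.
2. Set $x^0=\tilde x^0=s^k$ and $t_0=1$. For $j=0,\dots,j_k-1$, compute
$$x^{j+1}=\operatorname*{argmin}_x\Big\{D\|x\|+\tfrac{L^k}2\big\|x-\tilde x^j+\tfrac1{L^k}\nabla_s\varphi(\tilde x^j,u^k)\big\|^2\Big\},$$
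$$t_{j+1}=\tfrac12\Big(1+\sqrt{1+4t_j^2}\Big),\qquad\tilde x^{j+1}=x^{j+1}+\tfrac{t_j-1}{t_{j+1}}(x^{j+1}-x^j).$$
3. Set $s^{k+1}=x^{j_k}$.

**Assumption 2.** $j_k/k\to\infty$ as $k\to\infty$.

The rule of [1] makes $j_k$ grow exponentially, so it satisfies Assumption 2.

### 2.2. The reference sensor

Let $W\equiv\sum\|p_i\|$ and $\gamma\equiv\sum(d_i/\|p_i\|-1)p_i$. Direct expansion gives, as $s\to0$ with $s\ne0$,

$$F(s)=F(0)+\gamma^Ts+(D-W)\|s\|+O(\|s\|^2),\qquad\nabla F(s)=\gamma+(D-W)u_1(s)+o(1).\tag{4}$$

Moreover, if $u_i=u_i(0)$ for all $i\ge2$, then

$$\nabla_s\varphi(0,u)=\gamma-Wu_1.\tag{5}$$

In [1], $u_1(0)=(1,0,\dots,0)$, and the case of a limit at $p_1$ is not written out. The theorem stated there can fail in this case.

**Example 1.** Let $p_2=(1,0)$, $p_3=(0,1)$, $d_2=1+\varepsilon$ and $d_3=1-\varepsilon$, with $0<\varepsilon\le1$. Then $D=W=2$ and $\gamma=(\varepsilon,-\varepsilon)$. By (4), $F$ is continuously differentiable near $0$ with $\nabla F(0)=\gamma\ne0$.

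With $u_1(0)=(1,0)$ we have $\|\gamma-Wu_1(0)\|^2=4-2\varepsilon(2-\varepsilon)<D^2$. By (5), the origin minimizes $\Psi(\cdot,u(0))$, so T-NAM never leaves this non-critical point. Since the inequality is strict, every small $s^0$ with direction close to $(1,0)$ gives $x^1=x^2=\dots=0$. Hence an open set of starting points is affected.

We repair this with a descent direction, in the spirit of the treatment of non-differentiable points in [17]:

$$u_1(0)=-\gamma/\|\gamma\|\quad\text{(any unit vector if }\gamma=0).\tag{R}$$

### 2.3. Problem (LS) at infinity

The 1-Lipschitz map $\pi(s)\equiv s/(1+\|s\|)$ sends $\mathbb R^n$ onto the interior of $\mathcal B$, and its inverse is locally Lipschitz. For $y=\pi(s)$, the range difference $\|s-p_i\|-\|s\|$ equals

$$\tau_i(y)\equiv\frac{(1-\|y\|)\|p_i\|^2-2y^Tp_i}{\|y-(1-\|y\|)p_i\|+\|y\|}.$$

Hence $\hat F(y)\equiv\frac12\sum(\tau_i(y)-d_i)^2$ satisfies $\hat F\circ\pi=F$. This function is continuous and semi-algebraic on $\mathcal B$. It is analytic on $\{\|y\|>1/2\}$, and in particular near the annulus $\mathcal A\equiv\{3/5\le\|y\|\le1\}$. We call $\min_{\mathcal B}\hat F$ the *compactified problem*.

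For $v\in\mathcal S$ define

$$q_i(v)\equiv P_vp_i,\qquad\bar q(v)\equiv\frac1m\sum q_i(v),\qquad e_i(v)\equiv-v^Tp_i-d_i,$$

and let $e(v)\equiv(e_2(v),\dots,e_N(v))$. On $\mathcal S$, the function $\hat F$ equals the plane-wave objective $F_\infty(v)\equiv\frac12\|e(v)\|^2$. Two further functions govern the escape:

$$H(v)\equiv\sum e_i\,q_i^T(q_i-\bar q),\qquad c(v)\equiv\frac{H(v)}{2\sum\|q_i\|^2-m\|\bar q\|^2}.\tag{6}$$

The denominator is at least $\sum\|q_i\|^2$, which is positive by Assumption 1. Since $q_i^Tq_j=p_i^Tp_j-(v^Tp_i)(v^Tp_j)$, the function $H$ is a polynomial of degree at most three on $\mathcal S$.

For $s=rv$ with $r\ge2$, uniformly in $v\in\mathcal S$ and in bounded data,

$$f_i(s)=e_i+O(r^{-1}),\quad u_i(s)=v-\frac{q_i}r+O(r^{-2}),\quad v^T(u_i(s)-v)=-\frac{\|q_i\|^2}{2r^2}+O(r^{-3}).\tag{7}$$

The last formula uses $v^T(u_i-v)=-\frac12\|u_i-v\|^2$. The chain rule gives

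$$\nabla\hat F(\pi(s))=(1+r)^2\big(v^T\nabla F(s)\big)v+(1+r)P_v\nabla F(s),\tag{8}$$

and the same relation holds between $\nabla\tau_i(\pi(s))$ and $\nabla f_i(s)=u_i(s)-v$. Letting $r\to\infty$, we get

$$\nabla\tau_i(v)=-q_i-\tfrac12\|q_i\|^2v,\qquad v\in\mathcal S.\tag{9}$$

## 3. Global convergence of T-NAM

We now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\{s^k\}$ be generated by T-NAM from any starting point. Then $\sum_k\|\pi(s^{k+1})-\pi(s^k)\|<\infty$, and exactly one of the following holds.*

*(a) The sequence $\{s^k\}$ has finite length and converges to some $s^*\in\mathbb R^n$. If rule (R) is used, or if the sequence is not eventually equal to $p_1$, then $s^*$ is a critical point of $F$.*

*(b) $\|s^k\|\to\infty$, and there is $v\in\mathcal S$ with $H(v)\ge0$ such that*
$$\frac{s^k}{\|s^k\|}\to v,\qquad s^{k+1}-s^k\to c(v)\,v,\qquad F(s^k)\to F_\infty(v).$$

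The proof uses three propositions, proved in Appendices A–C. Write $r_k\equiv\|s^k\|$, $v^k\equiv s^k/r_k$ and $y^k\equiv\pi(s^k)$. Let $z^k$ be the first inner iterate $x^1$ of outer iteration $k$, and let $\delta_k\equiv\|z^k-s^k\|$. The letter $C$ denotes positive constants that may change between occurrences. In Propositions 1 and 2 they depend only on the array, on an upper bound for the $d_i$, and on $R$.

**Proposition 1** (Steps in a bounded region). *For any $j_k\ge1$,*
$$F(s^{k+1})\le\Phi_k(s^{k+1})\le\Phi_k(z^k)\le F(s^k)-m\delta_k^2,\tag{10}$$
*and if $\delta_k=0$, the sequence is constant from index $k$ on. For every $R>0$ there is $C$ such that, whenever $r_k\le R$, all inner points $x^j,\tilde x^j$ lie within $C\delta_k$ of $s^k$, and $\operatorname{dist}(0,\partial\Psi(z^k,u^k))\le C\delta_k$.*

The next proposition is the central estimate. It shows that, far from the array, T-NAM is a gradient-like method for $\hat F$ with step size of order $r_k^{-2}$.

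**Proposition 2** (Steps in the far field). *There are $R\ge2$ and $C$ such that the following hold whenever $r_k\ge R$. Here $\Gamma_k\equiv\|\nabla\hat F(y^k)\|$ and $\varepsilon_k\equiv r_k/j_k$.*

*(i) $\Gamma_k\le C(\|e(v^k)\|+1/r_k)$, $\ \|s^{k+1}-s^k\|\le\min\{C\Gamma_k,\,r_k/2\}$, and*
$$\|y^{k+1}-y^k\|+\|v^{k+1}-v^k\|\le C\Gamma_k/r_k^2.$$

*(ii) $\|s^{k+1}-s^k-c(v^k)v^k\|\le C(1/r_k+\varepsilon_k\Gamma_k)$.*

*(iii) If $\varepsilon_k\le1/C$, then $F(s^k)-F(s^{k+1})\ge\Gamma_k^2/(Cr_k^2)$.*

Since $F$ is bounded, (10) bounds $\delta_k$. Proposition 2(i) bounds $\Gamma_k$. The two propositions therefore give

$$\|s^{k+1}-s^k\|\le C\quad\text{for all }k,\qquad\text{and so}\qquad r_k\le r_0+Ck.\tag{11}$$

**Proposition 3** (Finite limits). *Let $j_k\ge1$ be arbitrary and suppose $s^k\to s^*$. If rule (R) is used, or if the sequence is not eventually equal to $p_1$, then $0\in\partial F(s^*)$.*

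We also need the Łojasiewicz inequality. The form below follows from [15, Theorem 3.1] by covering the compact level set $\{f=\lambda\}$ with finitely many neighborhoods.

**Lemma 1.** *Let $f$ be semi-algebraic, with a compact domain on which it is continuous, and let $\lambda\in\mathbb R$. There are $\theta\in[1/2,1)$, $\eta\in(0,1]$ and $C$ such that $(f(x)-\lambda)^\theta\le C\operatorname{dist}(0,\partial f(x))$ whenever $\lambda<f(x)<\lambda+\eta$.*

Increasing $\theta$ preserves this inequality, so one exponent can serve for two functions. The next lemma merges the arguments of [13] and [14].

**Lemma 2.** *Let $E_k>0$ be non-increasing with limit $0$, let $\ell_k\ge0$, and let $\theta\in[1/2,1)$. Suppose that for every large $k$ one of the following holds:*

*(A) there is $\delta_k\geq0$ with $\ell_k\le C\delta_k$, $\ \delta_k^2\le C(E_k-E_{k+1})$ and $E_{k+1}^\theta\le C\delta_k$;*

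*(B) $\ell_kE_k^\theta\le C(E_k-E_{k+1})$.*

*Then $\sum_k\ell_k<\infty$.*

**Proof.** We may assume $E_k\le1$. Suppose (A) holds. If $E_{k+1}\ge E_k/2$, then $\ell_kE_k^\theta\le C\delta_k^2\le C(E_k-E_{k+1})$. Otherwise, $\ell_kE_k^\theta\le CE_k^{1/2+\theta}\le CE_k\le2C(E_k-E_{k+1})$. So (B) holds in all cases. By concavity of $E\mapsto E^{1-\theta}$, (B) gives $\ell_k\le C(E_k^{1-\theta}-E_{k+1}^{1-\theta})$, which telescopes. □

**Proof of Theorem 1.** By (10), $F(s^k)$ decreases to a limit $\lambda$. Set $E_k\equiv F(s^k)-\lambda$ and $\ell_k\equiv\|y^{k+1}-y^k\|$. If some $E_k$ vanishes, the sequence is eventually constant and $\sum_k\ell_k<\infty$. Assume then that all $E_k$ are positive. Let $R$ be as in Proposition 2, and let $k$ be large.

*Case $r_k<R$.* The points $z^k$ of this case lie in the interior of a fixed ball. Apply Lemma 1 to $\Psi$, with $s$ restricted to that ball. By (10), $E_{k+1}\le\Psi(z^k,u^k)-\lambda\le E_k$, so Proposition 1 gives $E_{k+1}^\theta\le C\delta_k$. Also $\ell_k\le\|s^{k+1}-s^k\|\le C\delta_k$ and $m\delta_k^2\le E_k-E_{k+1}$. Thus (A) holds.

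*Case $r_k\ge R$.* The point $y^k$ is interior to $\mathcal A$. Lemma 1, applied to $\hat F$ restricted to $\mathcal A$, gives $E_k^\theta\le C\Gamma_k$. By (11) and Assumption 2, $\varepsilon_k\to0$. Proposition 2(i) and (iii) then give
$$\ell_kE_k^\theta\le C\Gamma_k^2/r_k^2\le C(E_k-E_{k+1}),$$
which is (B).

By Lemma 2, $\{y^k\}$ has finite length, and so it has a limit $y^*\in\mathcal B$. If $\|y^*\|<1$, then (a) follows from Proposition 3 and the local Lipschitz continuity of $\pi^{-1}$.

Otherwise $r_k\to\infty$, $v^k\to v\equiv y^*$, and $F(s^k)\to\hat F(v)=F_\infty(v)$. Proposition 2(ii) gives $s^{k+1}-s^k\to c(v)v$. Averaging, $s^k/k\to c(v)v$, and hence $r_k/k=(v^k)^Ts^k/k\to c(v)$. Therefore $c(v)\ge0$, that is, $H(v)\ge0$. □

## 4. Boundedness of T-NAM

We now decide which alternative of Theorem 1 occurs. Define

$$F_{\rm esc}\equiv\min\{F_\infty(v):v\in\mathcal S,\ H(v)\ge0\},$$

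with $F_{\rm esc}=+\infty$ if $H<0$ on $\mathcal S$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) If $F(s^0)\le F_{\rm esc}$, then alternative (a) holds. In particular, if $\max_{\mathcal S}H<0$, it holds for every starting point.*

*(ii) If $H(\bar v)>0$, there are a neighborhood $V\subset\mathcal S$ of $\bar v$ and constants $R_1,B$ with the following property. For $v^0\in V$ and $r_0\ge R_1$, the run from $r_0v^0$ satisfies alternative (b), with $c(v)>0$ and $\|v-v^0\|\le B/r_0$.*

*(iii) Suppose $p_2,\dots,p_N$ are not collinear. For almost every data vector, all runs are bounded if and only if $\max_{\mathcal S}H<0$, and (i) fails if $F_{\rm esc}$ is replaced by any larger number.*

**Remark 1.**

(i) Since $F_{\rm esc}\ge\min_{\mathcal S}F_\infty=\liminf_{\|s\|\to\infty}F(s)$, part (i) refines the level-set condition of the kind used in [7].

(ii) If the array is centrally symmetric about $p_1$ and all $d_i>0$, then $H=-\sum d_i\|q_i\|^2<0$. Every run then converges.

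(iii) By Theorem 2(ii), the limiting directions are dense in $V$. Thus the direction found by an escaping run need not be stationary for $F_\infty$.

The next result shows that escape requires neither noise nor a poor starting point. For a distant source with a generic bearing, the nearest sensor is a vertex of the convex hull of the array, and the bearing lies in the set $\mathcal W$ below.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $p_1$ be a vertex of the convex hull of the sensors. Set $\mathcal W\equiv\{w\in\mathcal S:w^Tp_i<0\text{ for all }i\ge2\}$. For almost every $w\in\mathcal W$ there are $K$ and $\rho_0$ with the following property. For every $\rho\ge\rho_0$ and the exact data $d_i=\|\rho w-p_i\|-\rho$, alternative (b) holds with $c(v)>0$ for all starting points in a ball of radius $1$ centered at distance $K$ from the source $\rho w$.*

Both theorems rest on the first of the following lemmas, which are proved in Appendix D.

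**Lemma 3.** *Let Assumptions 1 and 2 hold. For every $\Lambda\ge1$ there are $K_\Lambda,R_\Lambda,B_\Lambda$, depending only on $\Lambda$, the array, $\{j_k\}$ and an upper bound for the $d_i$, such that the conditions*
$$r_0\ge R_\Lambda,\qquad c(v^0)\ge K_\Lambda/r_0,\qquad\|e(v^0)\|\le\Lambda\,c(v^0)$$
*imply alternative (b), with $c(v)>0$ and $\|v-v^0\|\le B_\Lambda/r_0$.*

**Lemma 4.** *If $p_1$ is a vertex of the convex hull of the sensors, then*
$$\kappa(w)\equiv\sum\big(q_i(w)^T(q_i(w)-\bar q(w))\big)\,q_i(w)$$
*is non-zero for almost every $w\in\mathcal S$.*

**Proof of Theorem 2.** (i) In alternative (b) the sequence is not constant, so $\delta_0>0$. Hence $F(s^0)>F_\infty(v)\ge F_{\rm esc}$.

(ii) Choose $V$ on which $c\ge c(\bar v)/2$. Apply Lemma 3 with $\Lambda=1+2\max_{\mathcal S}\|e\|/c(\bar v)$, and take $R_1$ large.

(iii) Adding $t$ to every $d_i$ replaces $H$ by $H-tS$, where $S\equiv\sum\|q_i-\bar q\|^2$. Since $p_2,\dots,p_N$ are not collinear, $S>0$ on $\mathcal S$. Zero is a critical value of $H-tS$ only if $t$ is a critical value of $H/S$. By the theorems of Sard and Fubini, zero is therefore a regular value of $H$ for almost every data vector.

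For such data, $\{H\ge0\}$ is the closure of $\{H>0\}$. If this set is non-empty, there are directions $\bar v$ with $H(\bar v)>0$ and $F_\infty(\bar v)$ arbitrarily close to $F_{\rm esc}$. By (ii), the run from $r\bar v$ escapes for large $r$, and $F(r\bar v)\to F_\infty(\bar v)$. Together with (i), this proves both claims. □

**Proof of Theorem 3.** Fix $w\in\mathcal W$ with $\kappa(w)\ne0$, and let $z\equiv\kappa(w)/\|\kappa(w)\|$, so that $z\perp w$. For $K\ge1$, $\rho\ge4K^2$ and $\|h\|\le1$, take $s^0=\rho w-Kz+h$. Then $r_0\ge\rho/2$ and $0<d_i\le1$. With constants independent of $K$, $\rho$ and $h$,
$$v^0=w-\frac K\rho z+O(\rho^{-1}),\qquad d_i=-w^Tp_i+O(\rho^{-1}).$$
It follows that $e_i(v^0)=\frac K\rho z^Tq_i(w)+O(\rho^{-1})$ and $q_i(v^0)=q_i(w)+O(K/\rho)$. Substituting in (6),
$$H(v^0)=\frac K\rho\|\kappa(w)\|+O(\rho^{-1}).$$
Hence there are $c_1>0$ and $\Lambda\ge1$, independent of $K$, such that $c(v^0)\ge c_1K/\rho$ and $\|e(v^0)\|\le\Lambda c(v^0)$ for all large $K$. Fix such a $K$ with $c_1K\ge2K_\Lambda$. Lemma 3 applies for all $\rho\ge\max\{4K^2,2R_\Lambda\}$. □

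## 5. Compactified T-NAM

Proposition 2 explains the failure: the bearing is corrected with step size of order $r_k^{-2}$, and these sizes are summable when $r_k$ grows linearly. We therefore replace the far-field steps by projected gradient steps on $\hat F$. The new iterates may reach the boundary of $\mathcal B$ and return from it.

**Algorithm 2 (CT-NAM).** Choose $y^0\in\mathcal B$. For $k\ge0$:

1. If $\|y^k\|<2/3$, perform one T-NAM iteration from $\pi^{-1}(y^k)$, with $j_k=1$, $L^k=4m$ and rule (R). Let $y^{k+1}$ be the image of the result under $\pi$.
2. Otherwise, set $y^{k+1}=\operatorname{Proj}_{\mathcal B}\big(y^k-\alpha_k\nabla\hat F(y^k)\big)$. Here $\alpha_k$ is the first of $1,\frac12,\frac14,\dots$ for which $y^{k+1}\in\mathcal A$ and
$$\hat F(y^{k+1})\le\hat F(y^k)-\|y^{k+1}-y^k\|^2/(2\alpha_k).$$

Step 1 and each trial in step 2 cost $O(nN)$ operations. The proof below bounds the number of trials independently of $k$.

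**Theorem 4.** *Let Assumption 1 hold.*

*(i) Every CT-NAM sequence has finite length and converges to some $y^*\in\mathcal B$. Either $\|y^*\|<1$ and $\pi^{-1}(y^*)$ is a critical point of $F$, or $y^*\in\mathcal S$ is stationary for the compactified problem, that is,*
$$\sum e_i(y^*)q_i(y^*)=0\qquad\text{and}\qquad H(y^*)\ge0.\tag{12}$$

*(ii) Let $w\in\mathcal S$ be such that the matrix with rows $(p_i^T,\|q_i(w)\|^2)$, $i=2,\dots,N$, has rank $n+1$. There are $\eta,C>0$ and $\vartheta\in(0,1)$, depending only on the array and $w$, with the following property. If $\max_i|d_i+w^Tp_i|\le\eta$ and $\|y^0-w\|\le\eta$, then $\hat F$ has a unique global minimizer $y^*$ on $\mathcal B$, and $\|y^k-y^*\|\le C\vartheta^k$ for all $k$.*

**Remark 2.** The condition on the data in (ii) covers all sufficiently distant sources with bearing close to $w$, and a noise level that does not depend on their range. If $w$ satisfies both Theorem 3 and the rank condition, then for large $\rho$, CT-NAM converges linearly to the true source from the starting points at which T-NAM escapes. For four sensors at the corners of a square, the rank condition holds for every $w$ that is not parallel to a side.

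**Proof of Theorem 4.** (i) On $\mathcal A$, the gradient $\nabla\hat F$ is bounded by some $G$ and is Lipschitz with some constant $\hat L$. If $\alpha\le\min\{1/(15G),1/\hat L\}$, the segment from $y^k$ to the trial point lies in $\mathcal A$, and the descent lemma shows that $\alpha$ is accepted. Thus $\alpha_k$ is bounded away from zero.

Let $\ell_k\equiv\|y^{k+1}-y^k\|$, and let $N_{\mathcal B}$ denote the normal cone of $\mathcal B$. In step 2, the optimality condition of the projection gives
$$\omega^{k+1}\equiv\frac{y^k-y^{k+1}}{\alpha_k}+\nabla\hat F(y^{k+1})-\nabla\hat F(y^k)\in\nabla\hat F(y^{k+1})+N_{\mathcal B}(y^{k+1}),\qquad\|\omega^{k+1}\|\le C\ell_k.\tag{13}$$

Set $E_k\equiv\hat F(y^k)-\lim_l\hat F(y^l)$. If some $E_k$ vanishes, the sequence is eventually constant. Otherwise, step 1 satisfies condition (A) of Lemma 2 for large $k$, exactly as in the proof of Theorem 1. Step 2 satisfies (A) with $\delta_k=\ell_k$, by the acceptance test, (13), and Lemma 1 for $\hat F$ restricted to $\mathcal A$. In either case the sequence has finite length and a limit $y^*$.

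If step 2 occurs only finitely often, then $\|y^*\|\le2/3$ and Proposition 3 applies. Otherwise, (13) gives $0\in\nabla\hat F(y^*)+N_{\mathcal B}(y^*)$. For $\|y^*\|<1$, this means $\nabla F(\pi^{-1}(y^*))=0$. For $y^*\in\mathcal S$, formula (9) gives $\sum e_iq_i=0$ and $\sum e_i\|q_i\|^2\ge0$, which is (12).

(ii) Let $\tau\equiv(\tau_2,\dots,\tau_N)$ and $\bar d\equiv\tau(w)$, so that $\bar d_i=-w^Tp_i$. We first show that $w$ is the only solution of $\tau(y)=\bar d$ in $\mathcal B$. On $\mathcal S$ this holds because the $p_i$ span $\mathbb R^n$. If $y=\pi(s)$ were a solution, squaring $\|s-p_i\|=\|s\|+\bar d_i$ would give
$$\|q_i(w)\|^2=2(s-\|s\|w)^Tp_i\quad\text{for all }i\ge2,$$
contrary to the rank condition.

By (9) and the rank condition, the Jacobian $J$ of $\tau$ at $w$ is injective. For the data $\bar d$, the Hessian of $\hat F$ at $w$ is $J^TJ\succ0$. By continuity, there are $\nu>0$ and a convex neighborhood $U\subset\{\|y\|\ge2/3\}$ of $w$ in $\mathcal B$ on which $\hat F$ is $\nu$-strongly convex, for all data close to $\bar d$.

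By compactness, $\|\tau-\bar d\|$ is bounded away from zero on $\mathcal B\setminus U$. So for small $\eta$, the level set $\{\hat F\le\hat F(y^0)\}$ lies in $U$. The global minimizer $y^*$ is therefore unique, all iterates lie in $U$, and only step 2 is used.

Now let $E_k\equiv\hat F(y^k)-\hat F(y^*)$. Strong convexity, (13) and the acceptance test give
$$E_{k+1}\le\frac{\|\omega^{k+1}\|^2}{2\nu}\le C\ell_k^2\le2C(E_k-E_{k+1}).$$
Thus $E_k$ decreases geometrically, and $\frac\nu2\|y^k-y^*\|^2\le E_k$. All constants are uniform over data close to $\bar d$. □

## 6. Conclusion

For non-collinear arrays and super-linear inner iteration counts, we described every T-NAM run without assuming boundedness, and we corrected the treatment of the reference sensor. The cubic $H$ decides whether unbounded runs exist, except when $\max_{\mathcal S}H=0$, a case we leave open. Unbounded runs occur even with exact data and starting points near the source. CT-NAM avoids non-stationary limits at infinity, and under a rank condition it has a local far-field rate that is uniform in the range. Outside the setting of Theorem 4(ii), our guarantees concern stationarity and not global optimality.

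## Appendix A. Proof of Proposition 1

Write $\Phi=\Phi_k$ and $L=L^k$. By [3, Lemma 2.3], for every $x$,
$$\Phi(x^{j+1})+\tfrac L2\|x^{j+1}-x\|^2\le\Phi(x)+\tfrac L2\|\tilde x^j-x\|^2.$$
Taking $j=0$ and $x=s^k$, and using $L\ge2m$, gives the last inequality of (10).

For $j\ge1$ we have $\tilde x^j=x^j+\beta_j(x^j-x^{j-1})$, with $\beta_1=0$ and $0\le\beta_j<1$. Taking $x=x^j$, as in [16], gives
$$\Phi(x^{j+1})+\tfrac L2\|x^{j+1}-x^j\|^2\le\Phi(x^j)+\tfrac L2\beta_j^2\|x^j-x^{j-1}\|^2.$$
By induction, $\Phi(x^j)\le\Phi(z^k)$ for all $j\ge1$. With (1), this proves (10). If $\delta_k=0$, then $s^k$ minimizes $\Phi$. All inner iterates then equal $s^k$, and the next sub-problem is the same.

The set of pairs $(s,u)$ with $\|s\|\le R$, $u\in\mathcal S^N$ and $s-p_i=\|s-p_i\|u_i$ for $i=1,\dots,N$ is compact. By (3), $Q(u)$ is singular only if $u_1=\dots=u_N$. On this set, that would put every sensor on the line $s+\mathbb Ru_1$. Hence there is $\sigma>0$ such that $Q(u^k)\succeq\sigma I$ whenever $r_k\le R$.

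The optimality condition defining $z^k$ gives
$$\omega\equiv(LI-Q(u^k))(s^k-z^k)\in\partial\Phi(z^k),\qquad\|\omega\|\le4m\delta_k.$$
Strong convexity and $\Phi(x^j)\le\Phi(z^k)$ yield $\|x^j-z^k\|\le2\|\omega\|/\sigma$ for $j\ge1$. So all $x^j$, and hence all $\tilde x^j$, are within $C\delta_k$ of $s^k$.

Finally, $u^k$ minimizes $\Psi(s^k,\cdot)$ by (1), so $-\nabla_u\varphi(s^k,u^k)$ is normal to $\mathcal B^N$ at $u^k$. Therefore
$$\big(\omega,\ \nabla_u\varphi(z^k,u^k)-\nabla_u\varphi(s^k,u^k)\big)\in\partial\Psi(z^k,u^k).$$
Since $\varphi$ is a polynomial and $z^k$ is bounded, this vector has norm at most $C\delta_k$. □

## Appendix B. Proof of Proposition 2

We drop the index $k$ and write $s=rv$. We enlarge $R$ finitely many times.

*The rescaled sub-problem.* For $\xi=(a,b)\in\mathbb R\times v^\perp$, set $h\equiv av+b/r$ and
$$\Theta(\xi)\equiv r^2\big[\Phi(s+h)-F(s)\big].$$
By (2), $\Theta(\xi)=g^T\xi+\frac12M(\xi)+Z(\xi)$, where
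$$g\equiv\big(r^2v^T\nabla F(s),\ rP_v\nabla F(s)\big),\qquad M(\xi)\equiv r^2h^TQ(u(s))h,$$
$$Z(\xi)\equiv Dr^2\Big(\sqrt{(r+a)^2+\|b\|^2/r^2}-(r+a)\Big).$$
We estimate the three terms in turn.

First, (8) gives $\|g\|\le\Gamma\le3\|g\|$. By (2) and (7),
$$g=g_v+O(r^{-1}),\qquad g_v\equiv\Big(-\tfrac12\sum e_i\|q_i\|^2,\ -\sum e_iq_i\Big).$$
This proves the bound on $\Gamma$ in (i).

Second, (7) gives $(u_i-v)^Th=O(\|\xi\|/r^2)$. Hence
$$rP_vh=b,\qquad rP_{u_i}h=b+ra(v-u_i)+O(\|\xi\|/r)=b+aq_i+O(\|\xi\|/r).$$
By (3), the quadratic form $M$ satisfies
$$M(\xi)=M_v(\xi)+O(\|\xi\|^2/r),\qquad M_v(\xi)\equiv\sum\big(\|b\|^2+\|b+aq_i\|^2\big).$$
The $q_i$ do not all vanish, so $M_v$ is positive definite, uniformly in $v$ by compactness. Thus there is $\mu>0$ with $\mu\|\xi\|^2\le M(\xi)\le C\|\xi\|^2$ for $r\ge R$.

Third, $Z$ is convex and non-negative. For $|a|\le r/2$, direct calculation gives
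$$Z\le D\|b\|^2/r,\qquad\|\nabla_bZ\|\le2D\|b\|/r,\qquad|\partial_aZ|\le2D\|b\|^2/r^2.\tag{B.1}$$
In particular, $\Theta$ is $\mu$-strongly convex.

*Proof of (i).* Let $\xi^+$ correspond to $s^{k+1}$, and let $\xi^*$ minimize $\Theta$. We have $\Theta(0)=0$, and $\Theta(\xi^+)\le0$ by (10). Since $\Theta(\xi)\ge-\|g\|\|\xi\|+\frac\mu2\|\xi\|^2$,
$$\|\xi^+\|,\ \|\xi^*\|\le2\Gamma/\mu\le r/2\tag{B.2}$$
for $R$ large. As $\|h\|\le\|\xi\|$, this bounds $\|s^{k+1}-s^k\|$.

Let $h$ correspond to $\xi^+=(a,b)$. Every point $x$ of the segment $[s,s+h]$ has $\|x\|\ge r/2$. The parallelogram spanned by $x$ and $h$ has area $\|b\|$, so the component of $h$ orthogonal to $x$ has norm $\|b\|/\|x\|$.

The derivative of $\pi$ at $x$ multiplies radial vectors by $(1+\|x\|)^{-2}$ and orthogonal vectors by $(1+\|x\|)^{-1}$. For $x\mapsto x/\|x\|$, the factors are $0$ and $\|x\|^{-1}$. Both maps therefore change by at most $8\|\xi^+\|/r^2$ along the segment. This completes (i).

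*Proof of (ii).* If $x^*$ minimizes $\Phi$, the FISTA bound [3, Theorem 4.4] states that $\Phi(x^j)-\Phi(x^*)\le2L\|x^0-x^*\|^2/(j+1)^2$. With (B.2), this gives
$$\Theta(\xi^+)-\Theta(\xi^*)\le8m\varepsilon^2\|\xi^*\|^2\le C\varepsilon^2\Gamma^2.\tag{B.3}$$
By strong convexity, $\|\xi^+-\xi^*\|\le C\varepsilon\Gamma$.

Let $\xi_v=(a,b)$ minimize $g_v^T\xi+\frac12M_v(\xi)$. It is uniformly bounded and solves
$$2mb+am\bar q=\sum e_iq_i,\qquad m\bar q^Tb+a\sum\|q_i\|^2=\tfrac12\sum e_i\|q_i\|^2.$$
Eliminating $b$ gives $a=c(v)$. The estimates for $g$, $M$ and $Z$ show that $\|\nabla\Theta(\xi_v)\|\le C/r$. By strong convexity, $\|\xi^*-\xi_v\|\le C/r$.

The first coordinate of $\xi^+$ is thus within $C(1/r+\varepsilon\Gamma)$ of $c(v)$. The part of $s^{k+1}-s^k$ orthogonal to $v$ has norm at most $\|\xi^+\|/r\le C/r$. This proves (ii).

*Proof of (iii).* For a sufficiently small fixed $\eta>0$, the upper bound on $M$ and (B.1) give
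$$\Theta(\xi^*)\le\Theta(-\eta g)\le-\tfrac\eta2\|g\|^2\le-\tfrac\eta{18}\Gamma^2.$$
By (10) and (B.3),
$$r^2\big(F(s^{k+1})-F(s^k)\big)\le\Theta(\xi^+)\le-\big(\tfrac\eta{18}-C\varepsilon^2\big)\Gamma^2,$$
and (iii) follows. □

## Appendix C. Proof of Proposition 3

By (10), $\delta_k\to0$. By Proposition 1, all inner points of iteration $k$ tend to $s^*$ uniformly. If $s^k\ne0$ for all large $k$, the optimality condition of the last inner step therefore gives
$$\nabla_s\varphi(s^*,u^k)+Du_1^{k+1}\to0.\tag{C.1}$$
We use the fact that $0\in\partial F(s^*)$ whenever $\nabla F\to0$ along non-sensor points that tend to $s^*$.

*Case $s^*\ne0$.* Here $u_1^{k+1}-u_1^k\to0$, so (C.1) gives $\nabla_s\varphi(s^k,u^k)+Du_1^k\to0$. If infinitely many $s^k$ are not sensors, we conclude by (2).

Otherwise $s^k=p_j$ eventually, for some $j\ge2$, and $\nabla_s\varphi(p_j,u(p_j))+Du_1(p_j)=0$. Along $x=p_j+tu_j(p_j)$ with $t\downarrow0$, we have $u(x)\to u(p_j)$. Hence $\nabla F(x)\to0$ by (2).

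*Case $s^*=0$ and $s^k\ne0$ for all $k$.* By (5) and (C.1),
$$Du_1^{k+1}-Wu_1^k+\gamma\to0.$$
If $D=W$, then $u_1^{k+1}-u_1^k\to-\gamma/D$. Since the $u_1^k$ are bounded, $\gamma=0$.

If $D\ne W$, set $\bar u\equiv\gamma/(W-D)$. Then $D(u_1^{k+1}-\bar u)-W(u_1^k-\bar u)\to0$. The finite number $\beta\equiv\limsup_k\|u_1^k-\bar u\|$ satisfies $D\beta=W\beta$, so $u_1^k\to\bar u$.

In both situations, (4) gives $\nabla F(s^k)\to0$.

*Case $s^*=0$ and $s^k=0$ for some $k$.* The values decrease to $F(0)=F(s^k)$, so $\delta_k=0$. The sequence stays at $0$, and by hypothesis rule (R) is in use. Since $0$ minimizes $\Phi_k$, (5) gives
$$\|\gamma\|+W=\|\gamma-Wu_1(0)\|\le D.$$
By (4), $F(s)\ge F(0)-O(\|s\|^2)$ near $0$, and so $0\in\partial F(0)$. □

## Appendix D. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Fix $C_0\ge1$ that serves as the constant in Proposition 2(i)–(ii) and in (11), bounds every $\Gamma_k$ with $r_k\ge R$, and is a Lipschitz constant of $c$ and $e$ on $\mathcal S$. Set
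$$c_0\equiv c(v^0),\qquad B_\Lambda\equiv2C_0+8C_0^2(\Lambda+1),\qquad K_\Lambda\equiv4C_0(B_\Lambda+2),\qquad k_0\equiv\lfloor r_0/(2C_0)\rfloor.$$
Take $R_\Lambda\ge2\max\{R,C_0\}$. For $k\le k_0$, (11) gives $r_k\ge r_0/2$. Proposition 2(i) then gives
$$\|v^{k_0}-v^0\|\le4k_0C_0^2/r_0^2\le2C_0/r_0.$$
For $k\ge k_0$, (11) gives $r_k\le5C_0k$. By Assumption 2, we can enlarge $R_\Lambda$ so that $C_0^2(\Lambda+1)\varepsilon_k\le1/4$ for all $k\ge k_0$.

We prove by induction on $k\ge k_0$ that $r_k\ge r_0/2$ and $\|v^k-v^0\|\le B_\Lambda/r_0$. Suppose this holds up to index $k$. Since $c_0\ge K_\Lambda/r_0$,
$$c(v^k)-C_0/r_k\ge\tfrac34c_0,\qquad\Gamma_k\le C_0(\Lambda+1)c_0.$$
Proposition 2(ii) now gives
$$r_{k+1}-r_k\ge(v^k)^T(s^{k+1}-s^k)\ge c_0/2.$$
Since also $r_{k+1}\le2r_k$, Proposition 2(i) yields
$$\|v^{k+1}-v^k\|\le\frac{C_0^2(\Lambda+1)c_0}{r_k^2}\le4C_0^2(\Lambda+1)\Big(\frac1{r_k}-\frac1{r_{k+1}}\Big).$$
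Summing from $k_0$ gives $\|v^{k+1}-v^0\|\le B_\Lambda/r_0$, which completes the induction. Thus $r_k\to\infty$, alternative (b) holds, and the limiting direction satisfies $c(v)\ge\frac34c_0$ and $\|v-v^0\|\le B_\Lambda/r_0$. □

**Proof of Lemma 4.** The map $\kappa$ is analytic on the connected manifold $\mathcal S$, so it suffices to show that it is not identically zero. Since $p_1=0$ is a vertex and $p_2\ne p_3$, there is $z\in\mathcal S$ such that the numbers $a_i\equiv z^Tp_i$, $i\ge2$, are positive and not all equal. Let $\bar a$ and $\bar p$ be the means of the $a_i$ and of the $p_i$ over $i\ge2$, and define
$$\beta(w)\equiv\sum a_i\,(w^Tp_i)\,\big(w^T(p_i-\bar p)\big).$$
Then $\beta(z)=\sum(a_i+\bar a)(a_i-\bar a)^2>0$.

Complete $z$ to an orthonormal basis $z,w_2,\dots,w_n$, choosing $w_2\perp\bar p$ if $n\ge3$. Expanding the inner products in this basis gives
$$z^T\kappa(w_j)=\beta(z)+\sum_{l\ge2,\ l\ne j}\beta(w_l),\qquad j=2,\dots,n.$$
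If $n=2$, this is positive. If $n\ge3$ and all these numbers vanish, then $\beta(w_l)=-\beta(z)/(n-2)<0$ for every $l$. This contradicts $\beta(w_2)=\sum a_i(w_2^Tp_i)^2\ge0$. □

## References

[1] E. Gur, A. Amar, S. Sabach, Direct, fast and convergent solvers for the non-convex and non-smooth TDoA localization problem, Digit. Signal Process. 139 (2023) 104074.

[2] E. Gur, S. Sabach, S. Shtern, Convergent nested alternating minimization algorithms for nonconvex optimization problems, Math. Oper. Res. 48 (2023) 53–77.

[3] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009) 183–202.

[4] N. Ono, S. Sagayama, R-means localization: a simple iterative algorithm for range-difference-based source localization, in: Proc. IEEE ICASSP, 2010, pp. 2718–2721.

[5] R. Jyothi, P. Babu, SOLVIT: a reference-free source localization technique using majorization minimization, IEEE/ACM Trans. Audio Speech Lang. Process. 28 (2020) 2661–2673.

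[6] H. Liu, Y.-M. Pun, A.M.-C. So, Local strong convexity of maximum-likelihood TDOA-based source localization and its algorithmic implications, in: Proc. IEEE CAMSAP, 2017.

[7] A. Beck, D. Pan, On the solution of the GPS localization and circle fitting problems, SIAM J. Optim. 22 (2012) 108–134.

[8] N. Chernov, C. Lesort, Least squares fitting of circles, J. Math. Imaging Vis. 23 (2005) 239–252.

[9] Y. Wang, K.C. Ho, TDOA positioning irrespective of source range, IEEE Trans. Signal Process. 65 (2017) 1447–1460.

[10] J. Bolte, E. Pauwels, Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, Math. Oper. Res. 41 (2016) 442–465.

[11] V. Grandjean, On the limit set at infinity of a gradient trajectory of a semialgebraic function, J. Differ. Equ. 233 (2007) 22–41.

[12] T. Do, A. Jentzen, B. Kuckuck, On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials, arXiv:2610.29211, 2026.

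[13] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005) 531–547.

[14] H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Math. Program. 137 (2013) 91–129.

[15] J. Bolte, A. Daniilidis, A. Lewis, The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, SIAM J. Optim. 17 (2007) 1205–1223.

[16] A. Chambolle, C. Dossal, On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm", J. Optim. Theory Appl. 166 (2015) 968–982.

[17] E. Gur, S. Sabach, Network localization and multi-dimensional scaling: escaping saddles and a local optimality condition, Open J. Math. Optim. 6 (2025), article 6.
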